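# Global Minima and Minimum-Support Solutions of Concave Programs with Gaussian Constraint Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Concave penalties are a standard device for suppressing variables in machine learning, but the resulting programs are NP-hard and are usually solved only to a stationary point. We consider programs whose penalized variables $x$ enter the rest of the problem through $Ax$, where $A$ is an $m\times n$ Gaussian matrix, $n/m\to\infty$ and $\ln n\le\sqrt m$. Take any nondecreasing concave penalty on the sizes of the components and any nonnegative Lipschitz function of $Ax$, both suitably scaled. With high probability, a formula of Parisi type gives the global minimum over a ball to any fixed accuracy. The function need be neither convex nor separable. If it is either, a polynomial-time algorithm attains the global minimum to any fixed accuracy. For penalties that are Hölder continuous at zero, such as the concave exponential, both results extend to an exact constraint $Ax\in K$ with $K$ compact and of bounded radius, the algorithm requiring $K$ to be correspondingly convex or a product. We also bound the minimum support of a solution of $Ax\in K$, for any convex $K$, by means of the solid angle $\omega$ of $K$. For polyhedra with $O(m)$ inequalities and a quantitative Slater point, the minimum support is $(\ln(1/\omega)+o(m))/\ln(n/m)$, and an exactly feasible point with at most $\epsilon m/\ln(n/m)$ additional nonzeros is found in polynomial time.

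## 1 Introduction

Feature selection and related problems in machine learning call for a point of a polyhedron with few nonzero components. Mangasarian [13] replaced the count of nonzeros by a concave exponential, showed that a finite smoothing parameter suffices, and computed stationary points by successive linear programming. He observed that such programs give useful answers despite their NP-hardness. This leaves open what the global minimum is and how closely an efficient method can approach it. In the worst case, even approximation is hard [1, 4]. We answer both questions when the columns of the constraint matrix are Gaussian and the rest of the problem is essentially arbitrary.

The programs that we study are

$$\min_{x\in X}\ \{f(Ax)+p(x)\mid Ax\in K\},\qquad p(x):=\frac1\kappa\sum_{j=1}^n\varphi(\sqrt\kappa\,|x_j|),\qquad \kappa:=\frac{m}{2\ln(n/m)},\tag{1}$$

where $X$ is $R^n$ or $R^n_+$. We assume the following, with a fixed constant $B\ge1$.

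- **(A1)** The $m\times n$ matrix $A$ has independent $N(0,1/m)$ entries, $m\to\infty$, $n/m\to\infty$ and $\ln n\le\sqrt m$.
- **(A2)** The function $\varphi$ is concave and nondecreasing on $[0,\infty)$, with $\varphi(0)=0$ and $\varphi(1)=1$. It may jump at zero.
- **(A3)** The function $f:R^m\to R$ is nonnegative and $B$-Lipschitz, and $f(0)\le B$.

The data $f,\varphi,K$ may vary with $m$ and $n$, but do not depend on $A$. Up to normalization, (A2) covers the count of nonzeros, the exponential of [13] and the powers $t^q$, $0<q\le1$. If $K$ is polyhedral, $f$ is concave on $K$ and $X=R^n_+$, then (1) is a polyhedral concave program. The scale $\kappa$ is the order of the number of columns needed to approximate a given unit vector to a fixed accuracy.

In Section 2 we replace the constraint of (1) by a fixed bound on $\|x\|$. Our principal result, Theorem 2.4, gives a formula for the global minimum of that problem. In Section 3 we attain this value, to any fixed accuracy, in polynomial time for convex or separable $f$ (Theorem 3.4). Theorem 3.6 carries both results over to (1) when $K$ is compact of bounded radius and $\varphi$ is Hölder continuous at zero. Section 4 treats the count of nonzeros under exact constraints. It gives an upper bound for every convex $K$ (Theorem 4.2). For polyhedra with $O(m)$ inequalities and a quantitative Slater point, it also gives a matching lower bound and an algorithm (Theorem 4.3).

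Concavity is what makes the lower bound and the algorithm agree. It lets us charge each column a fixed price plus a quadratic term, with higher prices for larger components. Because the prices are ordered, a nested first-moment bound applies to all vectors $x$. That bound turns out to be the value of a sequential problem in which the large components are chosen first and never revised.

Sharp results for convex programs with Gaussian data are obtained by Gaussian comparison [19, 22]. For concave penalties, the guarantees we know of either assume a sparse underlying model [12] or determine the optimal value up to a constant factor [17]. Successive encoding of sparse regression codes [23] is the closest precedent for our results on cardinality. It corresponds to a Euclidean ball $K$. Linear separation by selected features, which extends Cover's problem [5], has been studied by the nonrigorous replica method [24]. We know of no earlier sharp formula or approximation scheme for general $f$, $\varphi$ and $K$.

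Several of our tools come from elsewhere. Nested exponential moments are those of spin glass theory [6, 10]. Incremental algorithms for spin glasses are given in [7, 20], where optimality requires the absence of an overlap gap. No such hypothesis is needed here. We also use quadratic majorants of penalties [9], Maurey's random rounding [14], and a discrete analogue of the Boué–Dupuis formula [3]. Section 4 draws on the splitting of a Gaussian vector into increments of comparable information [8], multistage correction [11], and projection of Gaussian vectors onto polyhedra [16].

### 1.1 Notation

Vectors are columns and a prime denotes transposition. We write $\|x\|$ for the 2-norm, $card(x)$ for the number of nonzero components, and $t_+=\max\{t,0\}$. The columns of $A$ are $a_j$, and $g$ denotes a vector with independent $N(0,1/m)$ components. We put $L=\ln(n/m)$, so that $\kappa=m/(2L)\ge\sqrt m/2$. An event holds *with high probability* (w.h.p.) if its probability tends to one along every sequence of problems satisfying the stated assumptions. Constants such as $B,R,\epsilon$ stay fixed along the sequence.

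We call $f$ *separable* if it is a sum of functions of disjoint blocks of variables of bounded size. Running times count real arithmetic operations and evaluations of $f$, of $\varphi$ and its slope, and of a nearest point in $K$, block by block in the separable case. They are polynomial for each fixed accuracy.

We use four standard facts.

- **(G1)** [2] If $F$ is $B$-Lipschitz, then $\Pr(F(g)-EF(g)\ge t)\le e^{-mt^2/(2B^2)}$, whatever the dimension of $g$. In $R^m$, $\Pr(\|g\|\ge1+t)\le e^{-mt^2/2}$ and $\Pr(\|g\|\le t)\le(2t)^m$.
- **(G2)** [21] Let $\nu$ be the law of $U=y+\sqrt h\,g$. A random vector $Y$ with law $\mu$ can be coupled with $U$ so that $E\|Y-U\|^2\le(2h/m)\,KL(\mu\|\nu)$, where $KL$ is relative entropy.
- **(G3)** [15] Marginals of log-concave functions are log-concave.
- **(G4)** [18] The probability that $g$ lies in an intersection of slabs symmetric about the origin is at least the product of the individual probabilities.

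Fix constants $D$ and $\delta\in(0,1)$, and let $1\le k\le D\kappa$. Choose a $\delta$-net of the unit sphere in each $k$-dimensional coordinate subspace, and let $\mathcal N(k,\delta)$ be the union of these nets. Since $k=o(m)$, we can arrange that

$$|\mathcal N(k,\delta)|\le\Big(\frac{3en}{k\delta}\Big)^k\le e^{kL+o(m)}.\tag{2}$$

## 2 The Global Minimum

Fix $R>0$. In this section we determine

$$v(f,R):=\inf\{f(Ax)+p(x)\mid x\in X,\ \|x\|\le R\}.\tag{3}$$

For a positive integer $r$ put $\tau=r^{-1/2}$. With $\dot\varphi$ denoting the right derivative, define for $l=1,\dots,r$

$$t_l=(r+1-l)\tau,\qquad c_l=\frac{\dot\varphi(t_l)}{2t_l},\qquad\gamma_l=\varphi(t_l)-c_lt_l^2 .$$

Then $\gamma_l+c_ls$ is a tangent of the concave function $s\mapsto\varphi(\sqrt s)$ at $s=t_l^2$. By (A2), $t\dot\varphi(t)\le\varphi(t)$ and $\min\{t,1\}\le\varphi(t)\le\max\{t,1\}$. Hence

$$\varphi(t)\le\gamma_l+c_lt^2,\qquad \frac1\tau\ge\gamma_1\ge\dots\ge\gamma_r\ge\frac\tau2,\qquad c_l\ge0,\qquad c_1\le\frac\tau2.\tag{4}$$

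For $\gamma>0$, $h\ge0$ and a Lipschitz function $F$ on $R^m$ let

$$Q_{\gamma,h}F(y):=-\frac{2\gamma}{m}\ln E\exp\Big(-\frac{m}{2\gamma}F(y+\sqrt h\,g)\Big).$$

Our formula for the global minimum is

$$V_r(f,R):=\inf\Big\{Q_{\gamma_1,h_1}\cdots Q_{\gamma_r,h_r}f(0)+\sum_{l=1}^rc_lh_l\ \Big|\ h\ge0,\ \sum_{l=1}^r h_l\le R^2\Big\}.\tag{5}$$

It involves neither $A$ nor $n$. Both $v(f,R)$ and $V_r(f,R)$ lie in $[0,B]$.

We need three lemmas. The first moves any vector to the lattice $\mathcal L_\tau:=(\tau/\sqrt\kappa)\mathbb Z^n$.

**Lemma 2.1 Rounding** *Let $0<\tau\le1$ and $\|a_j\|\le2$ for all $j$. Obtain $\tilde x\in\mathcal L_\tau$ from $x\in R^n$ by rounding each component to an adjacent lattice value, independently and without bias. Then*

$$Ep(\tilde x)\le p(x),\qquad E\|\tilde x-x\|^2\le\tau p(x),\qquad E\|A(\tilde x-x)\|^2\le4\tau p(x).\tag{6}$$

**Proof** Rounding never crosses zero, so the first inequality is Jensen's. With $t=\sqrt\kappa|x_j|$, the variance of $\sqrt\kappa\,\tilde x_j$ is at most $\tau\min\{t,\tau\}\le\tau\varphi(t)$. The other two inequalities follow because the errors are independent and centered. $\diamondsuit$

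**Lemma 2.2 Norm Bounds** *For every constant $D\ge1$ there is a constant $C$ such that w.h.p. $\|a_j\|\le2$ for all $j$, and*

$$\|x\|/C\le\|Ax\|\le C\|x\|\quad\text{whenever } card(x)\le D\kappa,\tag{7}$$

$$\|Ax\|\le C(1+\|x\|),\quad\|x\|\le C(1+\|Ax\|)\quad\text{whenever } p(x)\le D.\tag{8}$$

**Proof** The bound on the columns follows from (G1) and (A1). Let $k=\lfloor D\kappa\rfloor$, so that the nets in (2) have at most $e^{Dm/2+o(m)}$ points. By (G1), w.h.p. $\|Ax\|\le1+\sqrt{2D}$ on $\mathcal N(k,1/2)$. This gives the upper bound in (7) with constant $C_1=2(1+\sqrt{2D})$. With $t=e^{-D}/2$, w.h.p. $\|Ax\|\ge t$ on $\mathcal N(k,t/(2C_1))$. This gives the lower bound $t\|x\|/2$.

By Lemma 2.1 with $\tau=1$ and Markov's inequality, every $x$ has a rounding with

$$card(\tilde x)\le4\kappa p(x),\qquad\|\tilde x-x\|^2\le4p(x),\qquad\|A(\tilde x-x)\|^2\le16p(x).\tag{9}$$

Applying (7) to $\tilde x$, with $4D$ in place of $D$, gives (8). $\diamondsuit$

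**Lemma 2.3 Lower Bound on the Lattice** *For fixed $r$, w.h.p. every $x\in\mathcal L_\tau$ with $\|x\|\le R$ satisfies*

$$V_r(f,R)\le f(Ax)+(1+\tau)p(x)+\tau(R^2+1).\tag{10}$$

**Proof** Give each $z\in\mathcal L_\tau$ the weight $\exp(-(1+\tau)L\,card(z)-\kappa\|z\|^2/\tau^2)$. Since $\sum_{i\ne0}e^{-i^2}<1$, the weights sum to at most

$$(1+e^{-(1+\tau)L})^n\le\exp(me^{-\tau L})=e^{o(m)}.$$

Normalizing them and using $\kappa=o(m)$, we get a probability distribution $\pi$ on $\mathcal L_\tau$ with

$$\ln(1/\pi(z))\le(1+\tau)L\,card(z)+o(m)\qquad\text{uniformly for }\|z\|\le R.\tag{11}$$

Fix $h\ge0$ with $\sum h_l\le R^2$. Call a sequence $x^1,\dots,x^l\in\mathcal L_\tau$ admissible if its supports are disjoint and $\|x^i\|^2=h_i$ for each $i$. Put $\beta_l=m/(2\gamma_l)$ and $\beta_{r+1}=\infty$. By (4), $\beta_1\le\dots\le\beta_r$. On admissible sequences define

$$Y_r(x^1,\dots,x^r)=f(A(x^1+\dots+x^r)),$$

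$$\exp(-\beta_lY_{l-1}(x^1,\dots,x^{l-1}))=\sum_{x^l}\pi(x^l)\exp(-\beta_lY_l(x^1,\dots,x^l)).\tag{12}$$

The sum is over admissible continuations, and $Y_{l-1}=\infty$ if there are none. Put also $f_r=f$ and $f_{l-1}=Q_{\gamma_l,h_l}f_l$.

For a fixed admissible sequence, let $y^l=A(x^1+\dots+x^l)$. Let $E_l$ denote expectation conditional on the columns in the supports of $x^1,\dots,x^l$. We claim that

$$E_l\,e^{-\beta Y_l}\le e^{-\beta f_l(y^l)}\qquad\text{for all finite }\beta\in(0,\beta_{l+1}].\tag{13}$$

For $l=r$ this is an equality. Suppose it holds for $l$. Since $\beta_l\le\beta_{l+1}$, we may use it with $\beta=\beta_l$ in each term of (12). The vector $Ax^l$ is distributed as $\sqrt{h_l}\,g$ and is independent of the columns in the earlier supports. Therefore

$$E_{l-1}e^{-\beta_lY_{l-1}}\le\sum_{x^l}\pi(x^l)\,E_{l-1}e^{-\beta_lf_l(y^{l-1}+Ax^l)}\le e^{-\beta_lf_{l-1}(y^{l-1})}.$$

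Jensen's inequality extends this to smaller $\beta$, which proves (13).

By (13) with $l=0$ and Markov's inequality, $Y_0\ge f_0(0)-\tau/2$ except with probability $e^{-\beta_1\tau/2}\le e^{-m\tau^2/4}$. Lattice vectors give rise to at most $(1+R^2\kappa/\tau^2)^r$ vectors $h$. Thus w.h.p. the bound holds for all of them.

Now split the given $x$ as $x^1+\dots+x^r$. Here $x^1$ holds the components with $\sqrt\kappa|x_j|\ge t_1$, and $x^l$ for $l\ge2$ holds those with $\sqrt\kappa|x_j|=t_l$. Put $h_l=\|x^l\|^2$ and $k_l=card(x^l)$. Keeping one term in each sum (12) and using (11), we obtain

$$f_0(0)-\frac\tau2\le Y_0\le f(Ax)+\sum_l\frac{\ln(1/\pi(x^l))}{\beta_l}\le f(Ax)+(1+\tau)\sum_l\frac{\gamma_lk_l}{\kappa}+o(1).$$

Finally, $\gamma_lk_l/\kappa+c_lh_l=p(x^l)$ for $l\ge2$, while $\gamma_1k_1/\kappa\le p(x^1)$ and $c_1h_1\le\tau R^2$. Adding $\sum c_lh_l$ to both sides gives (10). $\diamondsuit$

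We can now state our principal result.

**Theorem 2.4 Value of the Global Minimum** *Assume (A1)–(A3). There is a constant $C$, depending only on $B$ and $R$, such that for every fixed $r$, w.h.p.*

$$|v(f,R)-V_r(f,R)|\le Cr^{-1/8},$$

*both for $X=R^n$ and for $X=R^n_+$.*

**Proof** We may assume that $r$ is large. For the lower bound on $v$, write $J(x)=f(Ax)+p(x)$ and consider $x$ with $\|x\|\le R$ and $J(x)\le B$. By (8), $\|Ax\|=O(1)$.

Apply Lemma 2.1 to $(1-\tau^{1/4})x$. The rounding satisfies $EJ(\tilde x)\le J(x)+O(\tau^{1/4})$. By Markov's inequality, $\|\tilde x\|\le R$ with probability $1-O(\sqrt\tau)$. Since $J\ge0$, some outcome has both $\|\tilde x\|\le R$ and $J(\tilde x)\le J(x)+O(\tau^{1/4})$. Lemma 2.3 then gives $V_r(f,R)\le J(x)+O(\tau^{1/4})$, with a constant depending only on $B$ and $R$.

For the upper bound, Theorem 3.4 below constructs, for any fixed $\epsilon>0$, a vector $x\ge0$ with $\|x\|\le R$ and $J(x)\le V_r(f,R)+\epsilon$. Its proof does not use the present theorem. $\diamondsuit$

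## 3 Computational Algorithms

Our algorithms read the columns of $A$ from left to right, so that the unread columns are always independent of the past. In the analysis we extend $A$ by infinitely many independent columns and check that fewer than $n$ are read. The basic operation produces a prescribed displacement together with exactly Gaussian noise.

**Lemma 3.1 Steering** *Let $d\in R^m$ and $s>0$ be determined by the columns already read. By reading further columns one can compute $x\ge0$, supported on them, such that*

$$\|x\|^2=s,\qquad Ax=d+\sqrt s\,g,\tag{14}$$

*where $g\sim N(0,I/m)$ is independent of the earlier columns. Except with probability $e^{-\sqrt m/2}$,*

$$card(x)\le(1+o(1))\,\kappa\Big(\frac{\|d\|}{\sqrt s}+m^{-1/4}\Big)^2+2.\tag{15}$$

*A sequence of such operations that keeps $O(m)$ columns reads w.h.p. $o(n)$ columns.*

**Proof** Let $u$ be a unit vector with $d=\|d\|u$. Put $\xi_j=\sqrt m\,u'a_j$ and $\lambda^2=2(L-\sqrt L)$. Read one column, call its $\xi$-value $\zeta$, and discard it. Let $T=\sqrt{m/s}\,\|d\|+\zeta$ and let $\sigma$ be the sign of $T$. Keep the next $k=\lceil T^2/\lambda^2\rceil$ columns with $\sigma\xi_j\ge\lambda$, and then the next column with $\sigma\xi_j\le0$.

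The unit vector $w$ with equal positive weights on the first $k$ kept columns has $\sigma w'\xi\ge\lambda\sqrt k\ge|T|$. The coordinate vector of the last kept column has $\sigma w'\xi\le0$. On the quarter circle between them there is a unit vector $w\ge0$ with $w'\xi=T$. Set $x=\sqrt s\,w$.

Then $u'Ax=\|d\|+\sqrt{s/m}\,\zeta$. All choices depend only on the $\xi_j$, which are independent of the components of the columns orthogonal to $u$. The component of $Ax$ orthogonal to $u$ is therefore $N(0,s(I-uu')/m)$ and independent of $\zeta$. This proves (14). Inequality (15) holds whenever $|\zeta|\le m^{1/4}$.

A tested column is kept with probability at least $\Pr(N(0,1)\ge\lambda)$. For large $L$ this exceeds $(m/n)e^{\sqrt L}/(3\lambda)$. The expected number of columns read in keeping $O(m)$ of them is thus $o(n)$. $\diamondsuit$

We next show that (5) can be realized by such steps. Define

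$$P_hF(y):=EF(y+\sqrt h\,g),\qquad H_{\gamma,h}F(y):=\min_d\Big\{F(y+d)+\frac{\gamma\|d\|^2}{h}\Big\},$$

with $H_{\gamma,0}F=F$. The operators $P,H,Q$ are monotone and commute with translations and with the addition of constants. Hence they preserve Lipschitz constants.

For a step size $s>0$, a *schedule* is a sequence $l(1)\le\dots\le l(N)$ in $\{1,\dots,r\}$ with $0\le Ns\le R^2$. Its value functions are

$$W_N=f,\qquad W_{i-1}=H_{\gamma_{l(i)},s}P_sW_i .\tag{16}$$

**Lemma 3.2 Sequential Form of the Formula** *Some schedule satisfies*

$$W_0(0)+s\sum_{i=1}^Nc_{l(i)}\le V_r(f,R)+r\Big(\frac{B^2s}{\tau}+B\sqrt s\Big).\tag{17}$$

**Proof** Let $F$ be $B$-Lipschitz. Then

$$F-\frac{B^2h}{4\gamma}\le H_{\gamma,h}F\le F,\qquad P_hF\ge F-B\sqrt h.\tag{18}$$

Let $\nu$ be the law of $U=y+\sqrt h\,g$, and let $\mu$ have density proportional to $e^{-mF/(2\gamma)}$ with respect to $\nu$. By the definition of $Q$ and (G2),

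$$Q_{\gamma,h}F(y)=\int F\,d\mu+\frac{2\gamma}{m}KL(\mu\|\nu)\ge E\Big[F(Y)+\frac{\gamma\|Y-U\|^2}{h}\Big]\ge P_hH_{\gamma,h}F(y).\tag{19}$$

Write $P=P_s$ and $H=H_{\gamma,s}$. Since $Q_{\gamma,h}Q_{\gamma,\bar h}=Q_{\gamma,h+\bar h}$, we have for $k\ge1$

$$Q_{\gamma,ks}F\ge(PH)^kF=P(HP)^{k-1}HF\ge(HP)^kF-\frac{B^2s}{4\gamma}.$$

For general $h$ take $k=\lfloor h/s\rfloor$ and apply (18) and (19) to the remainder $h-ks$. This gives

$$Q_{\gamma,h}F\ge(HP)^kF-\frac{B^2s}{2\gamma}-B\sqrt s .$$

Given $h$ in (5), use this for each of the $r$ operators, with the schedule that repeats level $l$ exactly $\lfloor h_l/s\rfloor$ times. Since $c_l\ge0$, $\gamma_l\ge\tau/2$ and there are finitely many schedules, (17) follows. $\diamondsuit$

To compute the steps we replace each expectation in (16) by an average over $S$ samples. We shall see that $S$ need not grow with $m$.

**Algorithm 3.3 Successive Steering Algorithm** *Choose $r$, $s>0$, $\delta\in(0,1)$ and an integer $S$. For each schedule, read $NS$ columns, call them $g_{iu}$ for $i\le N$ and $u\le S$, and set $y^0=0$. For $i=1,\dots,N$ do the following.*

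*(i) Solve to accuracy $\delta$ the problem*

$$\min_{(d_w)}\ \sum_{|w|\le N-i}\frac{\gamma_{l(i+|w|)}\|d_w\|^2}{s\,S^{|w|}}+\sum_{|w|=N-i+1}\frac{f(y_w)}{S^{|w|}}.\tag{20}$$

*Here $w$ ranges over words in $\{1,\dots,S\}$, $|w|$ is its length, $y_\emptyset=y^{i-1}$, and $y_{wu}=y_w+d_w+\sqrt s\,g_{i+|w|,u}$. Let $d^i$ be the computed $d_\emptyset$.*

*(ii) Apply Lemma 3.1 to $(d^i,s)$, obtaining $x^i$. Set $y^i=y^{i-1}+Ax^i$.*

*Among the vectors $x^1+\dots+x^N$ produced by the schedules, return one with least $f(Ax)+p(x)$.*

**Theorem 3.4 Global Optimality of Successive Steering** *Assume (A1)–(A3) and fix $r$ and $\epsilon>0$. There are $s,\delta,S$, depending only on $r,\epsilon,B,R$, for which Algorithm 3.3 w.h.p. reads $o(n)$ columns and returns $x\ge0$ with*

$$\|x\|\le R,\qquad f(Ax)+p(x)\le V_r(f,R)+\epsilon .$$

*It solves a bounded number of problems (20), each in $O(m)$ variables. It runs in polynomial time if $f$ is convex or separable.*

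**Proof** Choose $s$ so that the error in (17) is at most $\epsilon/2$, and consider the schedule of Lemma 3.2. We may assume $N\ge1$. Define

$$\hat P_iF(y)=\frac1S\sum_{u=1}^SF(y+\sqrt s\,g_{iu}),\qquad\hat W_N=f,\qquad\hat W_{i-1}=H_{\gamma_{l(i)},s}\hat P_i\hat W_i .$$

The optimal value of (20) is $\hat W_{i-1}(y^{i-1})$. All these functions are $B$-Lipschitz. Comparison with $d=0$ shows that every $\delta$-minimizer in any of the operations $H$ satisfies $\gamma_r\|d\|^2/s\le B\|d\|+1$. Hence $\|d\|\le b_0$ for a constant $b_0\ge1$. Put $b=b_0+2\sqrt s$. W.h.p. all samples and all noise vectors in (14) have norm at most 2, so $\|y^i\|\le ib$.

For fixed $y$, (G1) gives

$$\Pr\big(|\hat P_iW_i(y)-P_sW_i(y)|>\delta\big)\le2\exp\Big(-\frac{mS\delta^2}{2B^2s}\Big).$$

The ball of radius $Nb$ has a $(\delta/B)$-net of at most $(3NbB/\delta)^m$ points. For a sufficiently large constant $S$, therefore, w.h.p. $|\hat P_iW_i-P_sW_i|\le3\delta$ throughout that ball, for every $i$.

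Backward induction now gives $|\hat W_i-W_i|\le3\delta(N-i)$ on the ball of radius $ib$. Indeed, this bound for $i$ implies

$$|\hat P_i\hat W_i(y+d)-P_sW_i(y+d)|\le3\delta(N-i+1)\qquad\text{for }\|y\|\le(i-1)b,\ \|d\|\le b_0,$$

and minimizing over $d$ gives the bound for $i-1$. The same inequality shows that

$$\frac{\gamma_{l(i)}\|d^i\|^2}{s}+P_sW_i(y^{i-1}+d^i)\le W_{i-1}(y^{i-1})+(6N+1)\delta .$$

By (14) and (G1), w.h.p. $W_i(y^i)\le P_sW_i(y^{i-1}+d^i)+\delta$. By (4) and (15), w.h.p.

$$p(x^i)\le\frac{\gamma_{l(i)}\,card(x^i)}{\kappa}+c_{l(i)}s\le\frac{\gamma_{l(i)}\|d^i\|^2}{s}+c_{l(i)}s+o(1).$$

The supports of the $x^i$ are disjoint. Summing over $i$, we find that $x=\sum x^i$ satisfies $\|x\|^2=Ns\le R^2$ and

$$f(Ax)+p(x)\le W_0(0)+s\sum_ic_{l(i)}+N(6N+2)\delta+o(1).$$

Since $N\le R^2/s$, a small $\delta$ gives the asserted bound. The number of schedules is bounded and each keeps $O(\kappa)$ columns, so $o(n)$ columns are read.

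Problem (20) has a solution with all $\|d_w\|\le b_0$. If $f$ is convex, it is a convex program and the ellipsoid method applies. If $f$ is separable, it splits into at most $m$ Lipschitz problems of bounded dimension. Grid search solves each to accuracy $\delta/m$. $\diamondsuit$

We now restore the exact constraint of (1). For this we assume

$$\varphi(t)\le Bt^{1/B}\qquad\text{for }0\le t\le1.\tag{21}$$

With a suitable $B$, this holds for each fixed power $t^q$, $0<q\le1$. It also holds for the normalized penalty $\sum_j(1-e^{-\alpha|x_j|})$ whenever $\alpha=O(\sqrt\kappa)$.

**Lemma 3.5 Exact Correction** *Assume (A1), (A2) and (21). There is a finite function $\psi$, depending only on $B$, with $\psi(\rho)\to0$ as $\rho\to0$ and the following property. Fix $\rho>0$, and let $d$ with $\|d\|\le\rho$ be determined by the $o(n)$ columns already read. Then w.h.p. one can compute in polynomial time $z\ge0$, supported on the other columns, with $Az=d$ and $p(z)\le\psi(\rho)+o(1)$.*

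**Proof** Start with $d^0=d$. For $i=0,\dots,\lceil2L\rceil-1$, apply Lemma 3.1 to $(d^i,s_i)$ with $\sqrt{s_i}=\rho2^{-i-2}$. Call the result $z^i$ and put $d^{i+1}=d^i-Az^i$. By (14), (15) and (G1), w.h.p. $\|d^i\|\le\rho2^{-i}$ and $card(z^i)\le17\kappa$ for all $i$. In all, $O(\kappa L)=O(m)$ columns are kept.

Concavity gives $\varphi(t)\le\varphi(\sqrt{s_i})(1+t^2/s_i)$, so $p(z^i)\le18\varphi(\rho2^{-i})$. By (21) and (A2), the sum of these bounds is at most a function $\psi(\rho)$ of the required kind. The remaining residual $\bar d$ has norm at most $\rho4^{-L}$.

Read $k=400m$ more columns. For a unit vector $u$, the quantity $(\sqrt m/k)\sum_j(u'a_j)_+$ has mean $(2\pi)^{-1/2}>0.39$. By symmetrization and contraction [2], its largest shortfall over all $u$ has expectation at most $2\sqrt{m/k}=0.1$. By (G1), w.h.p. the quantity exceeds $1/4$ for all $u$.

Comparing support functions, the set $\{k^{-1}\sum_j z_ja_j\mid0\le z_j\le1\}$ contains the ball of radius $1/(4\sqrt m)$. A linear program therefore represents $\bar d$ with coefficients in $[0,\|\bar d\|/\sqrt m]$. Their penalty is at most $800L\,\varphi(\rho4^{-L})=o(1)$. $\diamondsuit$

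**Theorem 3.6 Exactly Constrained Programs** *Assume (A1)–(A3) and (21). Let $K$ be a nonempty closed subset of $\{y\mid\|y\|\le B\}$, and let $v_K$ be the optimal value of (1). For every $\epsilon>0$ there are $R,\Lambda,r$, depending only on $\epsilon$ and $B$, such that the following hold w.h.p. with $F=f+\Lambda\,dist(\cdot,K)$.*

*(a) $|v_K-V_r(F,R)|\le\epsilon$.*

*(b) Algorithm 3.3 applied to $F$, followed by Lemma 3.5, yields $x\ge0$ with $Ax\in K$ and $f(Ax)+p(x)\le v_K+\epsilon$. This takes polynomial time if $f$ and $K$ are convex, or if $f$ is separable and $K$ is a product over the same blocks.*

*(c) If $K$ is convex and $dist(0,K)\ge1/B$, then $v_K\ge c(B)>0$. In that case (b) gives a $(1+\epsilon)$-approximation for every fixed $\epsilon>0$.*

**Proof** Assume $\epsilon\le1$. Applying Lemma 3.5 to a point of $K$ shows that w.h.p. $v_K\le D$, where $D$ depends only on $B$. By (8), every feasible $x$ with $p(x)\le D+1$ has $\|x\|\le R$ for a constant $R$. Hence $v(F,R)\le v_K$.

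Choose $\rho$ with $\psi(\rho)<\epsilon/3$, and take $\Lambda\ge\max\{B,(D+1)/\rho\}$. The function $F$ satisfies (A3) with a larger constant. For large $r$, Theorems 2.4 and 3.4 give $\bar x\ge0$ with

$$F(A\bar x)+p(\bar x)\le V_r(F,R)+\epsilon/3\le v(F,R)+2\epsilon/3\le v_K+2\epsilon/3.\tag{22}$$

In particular $dist(A\bar x,K)\le\rho$. By Lemma 3.5, add a vector $z$ that moves $A\bar x$ to a nearest point of $K$. Since $\Lambda\ge B$, the feasible point $x=\bar x+z$ satisfies

$$v_K\le f(Ax)+p(x)\le F(A\bar x)+p(\bar x)+\epsilon/3 .$$

Together with (22), this proves (a) and the bound in (b).

If $f$ and $K$ are convex, so is $F$. In the separable case, use the identity $dist=\inf_{t>0}(dist^2/(2t)+t/2)$ at each of the boundedly many terminal words in (20). The distances at a solution are bounded, so each $t$ may be restricted to a fixed finite grid at an arbitrarily small loss. For each choice of these values the problem splits over the blocks.

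For (c), choose a unit vector $u$ with $u'y\ge1/B$ on $K$. Fix $c\in(0,1)$. By (G1) and a union bound over $e^{2cm+o(m)}$ index sets, w.h.p. every subvector of $A'u$ with at most $4c\kappa$ components has norm at most $3\sqrt c+o(1)$. If $x$ is feasible and $p(x)\le c$, its rounding (9) gives

$$1/B\le u'Ax\le(R+2)(3\sqrt c+o(1))+4\sqrt c .$$

This is impossible for small $c$. $\diamondsuit$

Only the values of $f$ on $K$ matter in Theorem 3.6. Any $B$-Lipschitz objective, in particular a linear or concave one, can be put in the form (A3) with a larger $B$. One adds a constant and takes the positive part, block by block in the separable case. For polyhedral $K$ and a concave objective, the successive linearization method of [13] can be started from the point in (b). It never increases the objective, so it ends at a stationary point that is within $\epsilon$ of the global minimum.

## 4 Bounding Cardinality via Solid Angles

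The count of nonzeros does not satisfy (21), so exact feasibility needs a different argument. Let $K$ be convex with $0\notin K$, and put

$$\Gamma:=\{ty\mid t>0,\ y\in K\},\qquad\omega:=\Pr(g\in\Gamma).$$

Thus $\omega\le1/2$ is the solid angle of $K$ seen from the origin. Scaling $x$ does not change its support, so the constraints $Ax\in K$ and $Ax\in\Gamma$ have the same minimum support. We write $\Pi(y,s):=\Pr(y+\sqrt s\,g\in\Gamma)$.

**Lemma 4.1 Gain from One Column** *Let $\omega>0$, $s>0$, $0<q<1$ and $\Pi(y,s)<q/2$. Then for some $w\in(0,\sqrt s)$,*

$$\Pr\Big(\Pi(y+wg,\,s-w^2)\ge\frac{\Pi(y,s)}{q}\Big)\ge\frac{q}{5(\ln(1/q)+2)}.\tag{23}$$

**Proof** Put $\ell=\ln(1/q)$ and $M_w(g)=\Pi(y+wg,s-w^2)/\Pi(y,s)$, so that $EM_w=1$. Let $T_w(t)=E(M_w-e^t)_+$. The boundary of $\Gamma$ has measure zero, so bounded convergence shows that $T_w(\ell)$ is continuous in $w\in[0,\sqrt s]$. It equals $0$ at $w=0$ and $1-\Pi(y,s)/q>1/2$ at $w=\sqrt s$. Choose the least $w$ with $T_w(\ell)=1/2$.

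By (G3), $M_w$ is log-concave in $g$. Hence

$$(M_w-e^t)_+=M_w\,(1-e^{t-\ln M_w})_+$$

is log-concave in $(g,t)$. By (G3) again, $T_w$ is log-concave in $t$. Its left derivative at $\ell$ is $-e^\ell\Pr(M_w\ge e^\ell)$, and $T_w(-\ln4)\ge3/4$. Comparing the left derivative of $\ln T_w$ with the slope of its chord over $[-\ln4,\ell]$ gives

$$2e^\ell\Pr(M_w\ge e^\ell)\ge\frac{\ln(3/2)}{\ell+\ln4},$$

which implies (23). $\diamondsuit$

The resulting bound holds for all $m$ and $n$.

**Theorem 4.2 Upper Bound for Every Convex Set** *Let $A$ have independent $N(0,1/m)$ entries, let $K$ be convex with $0\notin K$, and let $1\le k\le n$ satisfy*

$$\omega\ge q^k,\qquad q:=\frac{10k(\ln(n/k)+2)}{n}.$$

*Then with probability at least $1-e^{-k/4}$ there is $x\ge0$ with $Ax\in K$ and $card(x)\le k$.*

**Proof** Since $\omega\le1/2$, we have $q<1$. Start from $(y,s)=(0,1)$, where $\Pi=\omega$, and read the columns in order.

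While $\Pi(y,s)<q/2$, take $w$ from Lemma 4.1 and wait for a column $a_j$ that realizes the event in (23). Set $x_j=w$ and pass to $(y+wa_j,s-w^2)$. Each such success multiplies $\Pi$ by at least $1/q$, so there are at most $k-1$ of them. Once $\Pi(y,s)\ge q/2$, wait for a column with $y+\sqrt s\,a_j\in\Gamma$, set $x_j=\sqrt s$ and stop. Then $Ax\in\Gamma$.

In both phases, each column is a success with conditional probability at least $2k/n$. The procedure therefore fails with probability at most $\Pr(Bin(n,2k/n)<k)\le e^{-k/4}$. $\diamondsuit$

For large $n/k$, the theorem says that each column accounts for $(1-o(1))\ln(n/k)$ of the total $\ln(1/\omega)$. The bound can be poor for thin sets, since a single equation makes $\omega=0$. Under a Slater condition it is sharp, and it can be approached efficiently.

**Theorem 4.3 Minimum Support of Systems of Inequalities** *Assume (A1). Let $K=\{y\mid Gy\ge b\}$ with $0\notin K$, where $G$ has at most $Bm$ rows $G_i$, each of unit norm. Suppose we are given $\bar y$ with*

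$$\|\bar y\|\le B,\qquad G_i\bar y>b_i+1/\sqrt m\quad\text{for all }i.\tag{24}$$

*Then for every fixed $\epsilon>0$, w.h.p. the following hold.*

*(a) Every $x\in R^n$ with $GAx\ge b$ has $card(x)\ge(\ln(1/\omega)-\epsilon m)/\ln(n/m)$.*

*(b) A polynomial-time algorithm finds $x\ge0$ with $GAx\ge b$ and $card(x)\le(\ln(1/\omega)+\epsilon m)/\ln(n/m)$.*

*In particular, if $\omega\le e^{-m/B}$, the minimum support is approximated within any fixed factor greater than one.*

**Proof** Constants in $O(\cdot)$ depend only on $B$, and $\theta\le1/2$ is a small positive constant. Let $Z=\{y\mid|G_iy|\le1/\sqrt m\text{ for all }i\}$. By (24), $\bar y+Z$ lies in the interior of the convex cone $\Gamma$. With $\bar\Gamma$ denoting the closure, it follows that

$$\bar\Gamma+\theta\bar y+\theta Z\subset\Gamma.\tag{25}$$

The symmetry of $Z$ and (G4) give, for $0<u\le1/2$ and any $d$,

$$\Pr(ug+d\in Z)\ge e^{-m\|d\|^2/(2u^2)}\Pr(ug\in Z)\ge\exp\Big(-\frac{m\|d\|^2}{2u^2}-2Bm\,e^{-1/(2u^2)}\Big).\tag{26}$$

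Taking $u=1/2$ and $d=-\bar y$ shows that $I:=(2/m)\ln(1/\omega)=O(1)$. Note that $\kappa I=\ln(1/\omega)/L$. Hölder's inequality, applied to the density of a shifted Gaussian, gives for measurable $\Omega$ and $\sigma\ge1$

$$\Pr(\sigma g+\theta\bar y\in\Omega)\le\Pr(\sigma g\in\Omega)^{1/(1+\theta)}e^{m\theta B^2/2}.\tag{27}$$

*Proof of (a).* Let $\tilde g$ be an independent copy of $g$. Suppose that $dist(g,\Gamma)\le\theta^3$, and write $g=z+d$ with $z$ the nearest point of $\bar\Gamma$. By (26), the event $\theta^2\tilde g+d\in\theta Z$ has conditional probability at least $e^{-O(\theta)m}$. By (25), it implies $g+\theta^2\tilde g+\theta\bar y\in\Gamma$. Since $\Gamma$ is a cone, (27) with $\sigma^2=1+\theta^4$ now gives

$$\Pr(dist(g,\Gamma)\le\theta^3)\le\omega\,e^{O(\theta)m}.\tag{28}$$

Let $k=\lfloor(\ln(1/\omega)-\epsilon m)/L\rfloor$, which we may assume positive. Then $k=O(\kappa)$. Suppose a feasible $x$ has $card(x)\le k$. Then $x\ne0$, and the unit vector $x/\|x\|$ is mapped into $\Gamma$. By (7), some $\hat x\in\mathcal N(k,\theta^3/C)$ has $dist(A\hat x,\Gamma)\le\theta^3$. By (2) and (28), the probability that such an $\hat x$ exists is at most $e^{-\epsilon m+O(\theta)m+o(m)}$. This tends to zero for small $\theta$.

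*Proof of (b).* Apply Theorem 3.4 with $R=r=1$, with $\varphi$ the step function, and with the convex function $f=\Lambda\,dist(\cdot,\bar\Gamma+\theta\bar y)$. Since $\bar\Gamma=\{y\mid Gy\ge tb\text{ for some }t\ge0\}$, this distance is computed by convex quadratic programming. Here $\gamma_1=1$ and $c_1=0$. By (27) with $\Omega=\bar\Gamma+\theta\bar y$,

$$V_1(f,1)\le Q_{1,1}f(0)\le-\frac2m\ln\Pr(g\in\bar\Gamma+\theta\bar y)\le I+O(\theta).$$

For a large constant $\Lambda$ we thus obtain $x^0\ge0$ and $d^1$ with

$$card(x^0)\le\kappa(I+O(\theta)),\qquad Ax^0+d^1\in\bar\Gamma+\theta\bar y,\qquad\|d^1\|\le\theta^3 .$$

It remains to produce $d^1$ up to an error in $\theta Z$. Let $J=\lceil\ln\ln m\rceil$ and $u_i=\theta2^{-i}$. For $i=1,\dots,J$, apply Lemma 3.1 to $(d^i,u_i^4)$, obtaining $Ax^i=d^i+u_i^2g^i$. Let $w^i$ be the point of $u_iZ$ nearest to $u_i^2g^i$, and put $d^{i+1}=w^i-u_i^2g^i$. Then

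$$\sum_{i=1}^JAx^i=d^1+\sum_{i=1}^Jw^i-d^{J+1},\qquad\sum_{i=1}^Jw^i\in\theta Z .$$

Moreover $d^{J+1}=0$ except with probability $Bm\,e^{-1/(2u_J^2)}=o(1)$. By (25), a positive multiple of $x^0+\dots+x^J$ is then feasible.

To count the added columns, apply (G2) with $\mu$ the law of $u_ig$ conditioned on $Z$. With (26), this gives

$$E\,dist(u_ig,Z)^2\le4Bu_i^2e^{-1/(2u_i^2)}.$$

By (G1), w.h.p. for all $i$,

$$\|d^{i+1}\|/u_{i+1}^2\le8\sqrt B\,e^{-1/(4u_i^2)}+4m^{-1/4}.$$

Also $\|d^1\|/u_1^2\le4\theta$. Hence (15) yields

$$\sum_{i=1}^Jcard(x^i)\le O(\theta)\kappa+O\big(J(1+\kappa/\sqrt m)\big)=O(\theta)\kappa+o(\kappa).$$

Choosing $\theta$ small completes the proof. $\diamondsuit$

The rows of $GA$ in Theorem 4.3 may be arbitrarily correlated. For example, suppose that a linear score on $m$ points with $n$ Gaussian features must respect a prescribed nonempty partial order of bounded height with $O(m)$ covering relations. Scoring each point by its height gives the Slater point. If the order has $\mathcal E$ linear extensions, then $\omega=\mathcal E/m!$. Under (A1), the least number of features that the score must use is therefore w.h.p. $(\ln(m!/\mathcal E)+o(m))/\ln(n/m)$.

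## 5 Summary & Conclusion

For Gaussian matrices with $n/m\to\infty$ and $\ln n\le\sqrt m$, we have determined the global minimum of a Lipschitz function of $Ax$ plus a concave penalty on $x$, at the scale given in (1). The result holds over a ball for every penalty satisfying (A2), and under compact constraints of bounded radius for penalties that also satisfy (21). For convex or separable data, the minimum is attained to any fixed accuracy in polynomial time. For $O(m)$ inequalities satisfying the Slater condition (24), the solid angle of the feasible set determines the minimum support up to $o(m/\ln(n/m))$. An exactly feasible point of nearly that support is also computable in polynomial time.

The constants in Algorithm 3.3 grow quickly with the accuracy, and we make no claim about its practical speed. It remains open whether successive linearization reaches the same values from a simple starting point, and how far the Gaussian assumption can be relaxed.

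## References

[1] E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209:237–260, 1998.

[2] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Annals of Probability*, 26:1641–1659, 1998.

[4] Y. Chen, D. Ge, M. Wang, Z. Wang, Y. Ye, and H. Yin. Strong NP-hardness for sparse optimization with concave penalty functions. arXiv:1501.00622.

[5] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

[6] B. Derrida. A generalization of the random energy model which includes correlations between energies. *Journal de Physique Lettres*, 46:401–407, 1985.

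[7] A. El Alaoui, A. Montanari, and M. Sellke. Optimization of mean-field spin glasses. *Annals of Probability*, 49:2922–2960, 2021.

[8] G. Flamich, M. Havasi, and J. M. Hernández-Lobato. Compressing images by encoding their latent representations with relative entropy coding. In *Advances in Neural Information Processing Systems 33*, 2020.

[9] D. Geman and G. Reynolds. Constrained restoration and the recovery of discontinuities. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 14:367–383, 1992.

[10] F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics*, 233:1–12, 2003.

[11] J. H. Kim and J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. *Journal of Computer and System Sciences*, 56:223–252, 1998.

[12] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *Journal of Machine Learning Research*, 16:559–616, 2015.

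[13] O. L. Mangasarian. Minimum-support solutions of polyhedral concave programs. Mathematical Programming Technical Report 97-05, University of Wisconsin, 1997, revised 1998.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[15] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[16] T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM Journal on Computing*, 46:224–234, 2017.

[17] R. Saab and Ö. Yılmaz. Sparse recovery by non-convex optimization – instance optimality. *Applied and Computational Harmonic Analysis*, 29:30–48, 2010.

[18] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*, 62:626–633, 1967.

[19] S. Stojanovic, K. Donhauser, and F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783.

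[20] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Communications on Pure and Applied Mathematics*, 74:1021–1044, 2021.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 6:587–600, 1996.

[22] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *Conference on Learning Theory*, 2015.

[23] R. Venkataramanan, T. Sarkar, and S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60:3265–3278, 2014.

[24] Y. Xu, M. Ohzeki, and Y. Kabashima. Storage capacity of perceptron with variable selection. arXiv:2512.01861.
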